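# Sharp Limits on the Dimension and the Number of Machines in Distributed U-statistics-based Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

This paper sharpens the efficiency theorem of Chen, Wan, Zhang and Zhou (2023). For $K$ machines with $n$ observations each and a parameter of dimension $p$, that theorem assumes $pK=o(n)$ when the initial estimator has the accuracy of a single machine. We replace this condition by thresholds on $K$ and $p$ for every number of communication rounds and every degree of smoothness of the loss. We also prove that, once $p\ge C\log(nK)$, no protocol improves on them, even with exponentially long messages. For smooth losses, our estimator is asymptotically normal in dimensions where the global U-estimator is not.

There are six sections. Section 1 defines the estimator. Section 2 gives its properties and compares them with earlier work. Section 3 states the lower bounds. The proofs are in Sections 4 – 6.

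## 1 The setting and the proposed estimator

The $N=nK$ observations are independent copies of $Z$. The loss $\ell(\theta;z,z')$ is symmetric in $(z,z')$, and $\theta^*$ minimizes $\mathcal L_0(\theta)=\mathbb E\,\ell(\theta;Z,Z')$ over $\Theta\subset\mathbb R^p$. For a block $\mathcal I$ of observations, $\mathcal L_{\mathcal I}$ is the average of the loss over all pairs in $\mathcal I$. The global estimator $\widehat\theta_N$ minimizes this average over the whole sample. Write
$$f=\nabla\ell,\qquad F=\nabla\mathcal L_0,\qquad F_{\mathcal I}=\nabla\mathcal L_{\mathcal I},\qquad H_*=\nabla^2\mathcal L_0(\theta^*),$$
$$g(z)=\mathbb E f(\theta^*;z,Z'),\qquad V_0=\mathbb E[g(Z)g(Z)^\top],\qquad A=\mathbb E\|H_*^{-1}g(Z)\|^2 .$$
Vectors carry the Euclidean norm and multilinear maps the operator norm. The closed ball of radius $r$ around $\theta^*$ is $U(r)$.

Fix a smoothness index $\beta>1$, a number of rounds $T\ge1$ and $\zeta\in(0,1/2)$. Put $m=\lceil\beta\rceil-1$. We use the following conditions.

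**(A1)** $\Theta$ is compact and convex, has diameter at most $R$, and contains $U(\rho)$. On a neighborhood of $\Theta$, the loss is convex and $m+1$ times continuously differentiable in $\theta$.

**(A2)** $H_*\succeq\lambda_-I_p$ and $\mathbb E[\{\nabla^2\ell(\theta^*;Z,Z')\}^2]\preceq\lambda_+^2I_p$, where $\lambda_->0$.

**(A3)** There is a function $M(z,z')$ with $\mathbb E M^2(Z,Z')\le M^2$ such that, for $\theta,\theta'\in U(\rho)$ and $2\le i\le m$,
$$\|D^if(\theta;z,z')\|\le M(z,z'),\qquad \|D^mf(\theta;z,z')-D^mf(\theta';z,z')\|\le M(z,z')\|\theta-\theta'\|^{\beta-m}.$$
When $m=1$, only the second inequality is required.

**(A4)** $\mathbb E\|f(\theta^*;Z,Z')\|^4\le G^4p^2$.

**(A5)** $\mathbb E\{v^\top g(Z)\}^4\le G^4$ for all unit vectors $v$.

The Lipschitz Hessian setting of Chen et al. (2023) is the case $\beta=2$. There, (A1)–(A4) correspond to the conditions used in their supplementary proofs, with moments of order two and four in place of sixteen. Convexity enters those proofs through Lemma 6 of Zhang et al. (2013). We need (A5) only for linear contrasts.

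The loss and the distribution may vary with $(n,K,p)$. Positive constants $C,c$ depend only on $\beta,T,\zeta$ and the constants above, and may change from line to line.

A *$T$-round, $B$-bit protocol* works as follows. The whole sample of machine 1 and a random seed are public. In each round, machines $2,\dots,K$ simultaneously publish $B$ bits each, computed from their own data and everything already public. The output is a function of the public information after round $T$. Averaging local estimators therefore counts as one round. Our estimator uses much less than this model permits, since machine 1 broadcasts only one point of $\Theta$ per round.

Let $q=\lceil2(T+1)\beta^T/\zeta\rceil$. Each machine sets aside $m_0$ *small blocks* of $s$ observations. Here $m_0=m_0(\beta,T,\zeta)$ is large enough for every block requested below to be new. The remaining data supply $m$ *large blocks* of size $n'=\lfloor(n-m_0s)/m\rfloor$. We assume
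$$p\le n^{1-2\zeta},\qquad n/\log n\le s\le n/(m_0+m).\tag{1}$$
An *update* from a point $\vartheta\in\Theta$ has three steps.

**(a) Inverse Hessian.** Cut a small block into $L=\lfloor s/2\rfloor$ disjoint pairs, with loss Hessians $H_1,\dots,H_L$ at $\vartheta$. With $\eta=(\log s)^2/s$, put
$$\Omega_0=0,\qquad \Omega_i=(I_p-\eta H_i)\Omega_{i-1}+\eta I_p,\qquad \Omega=\Omega_L .$$

**(b) Local direction.** Put $d^{(0)}=0$. For $l=1,\dots,q$, let
$$d^{(l)}=-\Omega\Big\{F_{\mathcal I}(\vartheta)+\sum_{i=2}^m\frac1{i!}D^iF_{\mathcal I}(\vartheta)[d_1,\dots,d_i]\Big\}.\tag{2}$$
Here $d_1,\dots,d_m$ are copies of $d^{(l-1)}$. These copies, $\Omega$ and the small block $\mathcal I$ use disjoint data. The block $\mathcal I$ at level $l=q$ is called the *top block*.

Every machine computes $m$ independent copies of $d^{(q)}$, rounds each coordinate to the nearest point of $N^{-2}\mathbb Z\cap[-N^2,N^2]$, and sends the results. Let $\bar d_a$ be the average of the $a$-th copies over the $K$ machines.

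**(c) Surrogate risk.** Machine 1 takes a new small block $\mathcal I$ and defines
$$\Psi_{\mathcal I}(x)=\sum_{i=0}^m\frac1{i!}D^iF_{\mathcal I}(\vartheta)[x,\dots,x],\qquad \widehat\Phi(x)\in\arg\min_{\theta\in\Theta}\{\mathcal L_{\mathcal I}(\theta)-\Psi_{\mathcal I}(x)^\top\theta\}.$$
The result of the update is
$$\vartheta^+=\sum_{\emptyset\ne S\subset\{1,\dots,m\}}c_S\,\widehat\Phi\Big(\frac1{|S|}\sum_{a\in S}\bar d_a\Big),\qquad c_S=\frac{(-1)^{m-|S|}|S|^m}{m!}.\tag{3}$$

The *median* of $2b+1$ points is the one among them that is the center of the smallest ball containing $b+1$ of them. Ties, here and in the minimizations, are broken measurably. The estimator is computed as follows.

- The initial estimator $\widehat\theta_0$ is the median of the minimizers of $\mathcal L_{\mathcal I}$ over $2q^2+1$ small blocks of machine 1.
- In round $t<T$, run $2q^2+1$ updates from $\widehat\theta_{t-1}$ in parallel. Let $\widehat\theta_t$ be the projection of their median onto $\Theta$.
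- In round $T$, run one update from $\widehat\theta_{T-1}$, with the large blocks as top blocks. Its result is $\widehat\theta_{N,T}$.

Each machine sends a bounded number of $p$-vectors, so $B\le Cp\log N$.

**Remark 1.** *The surrogate risk modifies those of Jordan et al. (2019) and Chen et al. (2023). Step (a) is the stochastic Neumann recursion of Agarwal et al. (2017), and Bullins et al. (2021) also average local stochastic solutions of a Newton system. Independent copies in a Taylor expansion are a known device in functional estimation; see Koltchinskii and Li (2023). Formula (3) is a generalized jackknife (Schucany et al., 1971). The median comes from Nemirovski and Yudin (1983) and Hsu and Sabato (2016).*

*Our gain comes from the division of labor. The machines jointly locate the root of the Taylor polynomial of $F$ without sending a matrix or a tensor. Machine 1 then has to estimate only the Taylor remainder. An error $\epsilon$ thus becomes $\epsilon^\beta/\sqrt n$ in one round.*

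## 2 Properties of the proposed estimator

Define $\Delta_0^2=p/n$ and $\Delta_t^2=\Delta_{t-1}^{2\beta}/n$. Equivalently,
$$\Delta_T^2=\frac{p}{nK_T},\qquad\text{where}\qquad K_T=\Big(\frac{n^{\beta/(\beta-1)}}{p}\Big)^{\beta^T-1}.$$
For a set $\mathcal I$ of observations, let $\xi_{\mathcal I}=-2|\mathcal I|^{-1}\sum_{i\in\mathcal I}H_*^{-1}g(Z_i)$. Write $\xi_N$ when $\mathcal I$ is the union of all large blocks. This union has size $N'=Kmn'$, and $\mathbb E\|\xi_N\|^2=4A/N'$. All limits are taken as $n\to\infty$.

**Theorem 1.** *Assume (A1)–(A4) and (1). For $n\ge C$ and every $K\ge1$,*
$$\mathbb E\|\widehat\theta_{N,T}-\theta^*-\xi_N\|^2\le C\Big(\frac ns\Big)^C\Delta_T^2+Cn^{-c}\frac pN .$$

**Corollary 1.** *Assume (A1)–(A4) and $p\le n^{1-2\zeta}$. With $s=\lfloor n/(m_0+m)\rfloor$, the MSE of $\widehat\theta_{N,T}$ is $O(p/N+\Delta_T^2)$. If $K=o(K_T)$, there is a choice of $s$, independent of the loss and the distribution, for which*
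$$\mathbb E\|\widehat\theta_{N,T}-\theta^*\|^2=\frac{4A}N+o\Big(\frac pN\Big).$$

**Theorem 2.** *Assume (A1)–(A5) and (1). For any deterministic unit vectors $v$,*
$$v^\top(\widehat\theta_{N,T}-\theta^*-\xi_N)=O_{\mathbb P}\Big[\Big(\frac ns\Big)^C\Big\{\Delta_T+\Big(\frac pN\Big)^{\beta/2}\Big\}+\frac{n^{-c}}{\sqrt N}\Big].$$

**Corollary 2.** *Assume (A1)–(A5) and $p\le n^{1-2\zeta}$. With $s=\lfloor n/(m_0+m)\rfloor$,*
$$v^\top(\widehat\theta_{N,T}-\theta^*)=O_{\mathbb P}\{N^{-1/2}+(p/N)^{\beta/2}+\Delta_T\}.$$
*Suppose further that $\sigma_v^2=4v^\top H_*^{-1}V_0H_*^{-1}v$ is bounded away from zero and that*
$$pK=o(K_T),\qquad p=o(N^{1-1/\beta}).$$
*Then there is a choice of $s$, independent of the loss and the distribution, for which*
$$\sqrt N\,v^\top(\widehat\theta_{N,T}-\theta^*)/\sigma_v\xrightarrow{\mathcal D}\mathcal N(0,1).$$

**Remark 2.** *The first few thresholds are as follows.*

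| | $K_1$ | $K_2$ | $K_3$ | $N^{1-1/\beta}$ |
|---|---|---|---|---|
| $\beta=2$ | $n^2/p$ | $n^6/p^3$ | $n^{14}/p^7$ | $N^{1/2}$ |
| $\beta=3$ | $n^3/p^2$ | $n^{12}/p^8$ | $n^{39}/p^{26}$ | $N^{2/3}$ |

*Corollary S2 and Theorem S2(i) of Chen et al. (2023) use one round and require $K=o(n/p)$. Their iterative bound contracts geometrically, so the admissible power of $n$ grows linearly in $T$. The bounds of Jordan et al. (2019), Fan et al. (2023) and, for a sparse pairwise rank model, Zhang et al. (2026) are also geometric.*

*For additive losses and fixed $p$, Huang and Huo (2019) reach $K$ of order $n^3$ in two rounds by sending Hessians. In the same setting, Yin (2022) reaches $K=o(n^2)$ in one round by sending vectors, which is the first entry of the table for fixed $p$.*

**Remark 3.** *For $\beta>2$, Corollary 2 covers dimensions in which the global estimator fails. Let $\Theta$ be the unit ball, let $Z\sim\mathcal N(0,I_p)$, and take*
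$$\ell(\theta;z,z')=\tfrac12\|\theta\|^2+\tfrac1{12}(e_1^\top\theta)\|\theta\|^2-\tfrac12(z+z')^\top\theta .$$
*Then $\theta^*=0$, and (A1)–(A5) hold for every $\beta$. If $p\to\infty$ and $p=o(N)$, the first-order condition gives $\widehat\theta_N=\bar Z+O_{\mathbb P}(p/N)$. Its first coordinate then gives*
$$e_1^\top\widehat\theta_N=e_1^\top\bar Z-\{1+o_{\mathbb P}(1)\}\,p/(12N).$$
*So $e_1^\top\widehat\theta_N$ is not $\sqrt N$-consistent when $p^2/N\to\infty$. For $K=1$, the SU-ERM estimator of Chen et al. (2023) equals $\widehat\theta_N$. Hence $pK=o(n)$ does not by itself yield a normal limit for that estimator under our conditions.*

*This quadratic barrier is classical (Portnoy, 1988). For centralized Z-estimation, under different conditions, Lin et al. (2024) pass it up to $p$ of order $N^{2/3}$. The threshold $N^{1-1/\beta}$ agrees with that of Koltchinskii and Zhilova (2021) for smooth functionals of a Gaussian mean.*

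## 3 The case of arbitrary protocols

The next theorem shows that each term in the rates of Corollaries 1 and 2 is necessary. The protocol may be tailored to the loss and to the family of distributions.

**Theorem 3.** *There are $C,c>0$, depending only on $\beta$ and $T$, such that the following holds whenever $C\log(2KB)\le p\le n$. For each of the two events*
$$|e_1^\top(\widehat\theta-\theta^*)|\ge c\{N^{-1/2}+(p/N)^{\beta/2}+\Delta_T\},\qquad \|\widehat\theta-\theta^*\|^2\ge c\,(p/N+\Delta_T^2),$$
*there are a loss and a finite family of distributions such that the output $\widehat\theta$ of every $T$-round, $B$-bit protocol satisfies that event with probability at least $1/3$ under some member of the family. All members satisfy (A1)–(A5) with absolute constants, and have $H_*=I_p$ and $V_0\succeq I_p/5$.*

Combining this theorem with Corollaries 1 and 2 gives the following.

**Corollary 3.** *Let $C\log N\le p\le n^{1-2\zeta}$ and $Cp\log N\le B\le\exp(cp)$. Consider the problems that satisfy (A1)–(A5) with the constants of Theorem 3. Among $T$-round, $B$-bit protocols, the minimax MSE is of order $p/N+\Delta_T^2$. The minimax rate in probability for a linear contrast is $N^{-1/2}+(p/N)^{\beta/2}+\Delta_T$. In particular:*

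*(i) the MSE rate $p/N$ is attainable if and only if $K=O(K_T)$;*

*(ii) $\sqrt N$-consistent estimation of contrasts is possible if and only if $pK=O(K_T)$ and $p=O(N^{1-1/\beta})$.*

**Remark 4.** *The proof of the term $\Delta_T$ nests the hide-and-seek problem of Shamir (2014) inside a pointer-chasing problem (Nisan and Wigderson, 1993). Localized perturbations of a convex risk appear in the one-round bounds of Salehkaleybar et al. (2021). The term $(p/N)^{\beta/2}$ adapts the bump construction used for smooth functionals; see Koltchinskii and Zhilova (2021).*

**Remark 5.** *The lower bound is a worst case over losses, and its hardest instance has very long observations. A particular model may allow more machines. In the upper bounds, $T$ and $\beta$ are fixed and the constants, including $m_0$, are large. We do not treat $p=n^{1-o(1)}$, or limit laws in degenerate directions of $V_0$.*

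## 4 Proofs of Lemmas 1 – 5

In Sections 4 and 5, we assume (A1)–(A4) and (1), and take $n$ large. In particular, $p\le s^{1-\zeta}$. Put
$$\nu=\frac p{sK},\qquad \delta_0^2=\frac ps,\qquad \delta_t^2=\frac{\delta_{t-1}^{2\beta}}s,\qquad \alpha=\min(1,\beta-1).$$
The choice of $q$ gives
$$\delta_T^2\ge s^{-(T+1)\beta^T}\ge s^{-\zeta q/2}.\tag{4}$$

By (A3), $\nabla^2\ell$ is $\alpha$-Hölder on $U(\rho)$ with constant $M(z,z')$. With (A2), this gives, for $\theta,\theta'\in U(\rho)$,
$$\mathbb E\|\nabla^2\ell(\theta)y\|^2\le C\|y\|^2,\qquad \mathbb E\|f(\theta)-f(\theta')\|^2\le C\|\theta-\theta'\|^2 .\tag{5}$$
Derivatives pass under the expectation by dominated convergence, and $F(\theta^*)=0$. Let $M'=4\lambda_+M/\lambda_-$, and fix $0<r_0\le\rho/2$ with $M'(2r_0)^\alpha\le\lambda_-/4$. Then $\nabla^2\mathcal L_0\succeq\lambda_-I_p/2$ on $U(2r_0)$.

For a U-statistic $U_{\mathcal I}$ with a symmetric vector kernel $\varphi$, the variance formula of Hoeffding (1948) gives
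$$\mathbb E\|U_{\mathcal I}-\mathbb E\varphi\|^2\le2|\mathcal I|^{-1}\,\mathbb E\|\varphi\|^2 .\tag{6}$$
If $\mathbb E[\varphi(Z,Z')\mid Z]=0$, the factor $2|\mathcal I|^{-1}$ can be replaced by $\binom{|\mathcal I|}2^{-1}$.

To treat the MSE and contrasts together, define two norms of a random vector:
$$[X]_p^2=\mathbb E\|X\|^2,\qquad [X]_1^2=\sup_{\|v\|=1}\mathbb E(v^\top X)^2 .$$
A statement about $[\cdot]_\pi$ holds for $\pi=p$, and also for $\pi=1$ when (A5) is assumed. We use four elementary facts:

- $[X]_\pi\le[X]_p$.
- $[\xi_{\mathcal I}]_\pi^2\le C\pi/|\mathcal I|$.
- Averaging $K$ independent centered copies of $X$ divides $[X]_\pi^2$ by $K$.
- If the random matrix $J$ is independent of $X$, then
$$[JX]_\pi^2\le\mathbb E\|J\|^2\,[X]_\pi^2 .\tag{7}$$

For a small block $\mathcal I$, consider the event
$$\mathcal E_{\mathcal I}=\{\nabla^2\mathcal L_{\mathcal I}(\theta)\succeq\lambda_-I_p/4\ \text{ for all }\theta\in U(2r_0)\}.$$
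In Lemmas 2 – 4, the point $\vartheta$ is deterministic, and $\epsilon=\|\vartheta-\theta^*\|$ satisfies $\epsilon^2\le s^{-\zeta/2}$. We write $H=\nabla^2\mathcal L_0(\vartheta)$ and $\Psi=\mathbb E\Psi_{\mathcal I}$.

**Lemma 1.** *We have $\mathbb P(\mathcal E_{\mathcal I}^c)\le p\exp(-cs)\le\delta_T^2$. On $\mathcal E_{\mathcal I}$, for all $y\in\mathbb R^p$ and $\theta^\circ\in U(r_0)$, every minimizer $\theta_y$ of $\mathcal L_{\mathcal I}(\theta)-y^\top\theta$ over $\Theta$ satisfies*
$$\|\theta_y-\theta^\circ\|\le C\|F_{\mathcal I}(\theta^\circ)-y\| .$$

**Lemma 2.** *We have $\|\mathbb E\Omega-H^{-1}\|\le Cs^{-q}$ and $\mathbb E\|(\Omega-H^{-1})y\|^2\le C\eta\|y\|^2$ for all $y\in\mathbb R^p$.*

**Lemma 3.** *Let $d^{(q)}$ have a top block $\mathcal I$ of size at least $s$, and let $\mu=\mathbb Ed^{(q)}$. Then*
$$\|\mu\|\le C\epsilon,\qquad \|\Psi(\mu)\|\le C\delta_T,\qquad [d^{(q)}-\mu-\xi_{\mathcal I}]_\pi^2\le C\pi s^{-1-c}.$$

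**Lemma 4.** *There is a constant $r>0$ such that, for $\|x\|\le r$, the equation $F(\theta)=\Psi(x)$ has a unique solution $\Phi(x)$ in $U(r_0)$. The first $m$ derivatives of $\Phi$ are bounded by $C$, the $m$-th is $(\beta-m)$-Hölder with constant $C$, and $D\Phi(0)=I_p$. Moreover,*
$$\|\Phi(x)-\theta^*\|\le C\|\Psi(x)\|,\qquad \mathbb E\big[\|\widehat\Phi(x)-\Phi(x)\|^2\,\mathbf 1(\mathcal E_{\mathcal I})\big]\le C\|x\|^{2\beta}/s .$$

**Lemma 5.** *Let $b=q^2$. If $2b+1$ independent points each have mean squared distance at most $\sigma^2$ from $\theta^*$, their median $y$ satisfies $\mathbb E\|y-\theta^*\|^{2b}\le C\sigma^{2b}$.*

*Proof of Lemma 1.* Let $Y=\nabla^2\ell(\theta^*;Z,Z')\mathbf 1\{M(Z,Z')\le M'\}$, which is positive semidefinite. By the Cauchy–Schwarz and Markov inequalities, truncation lowers the mean by at most $(\lambda_+M/M')I_p$. Thus $\mathbb EY\succeq3\lambda_-I_p/4$ and $\mathbb EY^2\preceq\lambda_+^2I_p$. Since $\exp(-x)\le1-x+x^2/2$ for $x\ge0$,
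$$\|\mathbb E\exp(-tY)\|\le\exp(-3t\lambda_-/4+t^2\lambda_+^2/2),\qquad t>0 .$$

Let $\bar Y$ be the U-statistic on $\mathcal I$ with kernel $Y$. It is the average, over permutations of $\mathcal I$, of means of $L$ independent copies of $Y$. For i.i.d. symmetric matrices, $\mathbb E\operatorname{tr}\exp(\sum_{i\le L}X_i)\le p\|\mathbb E\exp X_1\|^L$ (Ahlswede and Winter, 2002). Use this bound, the convexity of $\operatorname{tr}\exp$, and Markov's inequality with $t=\lambda_-/(4\lambda_+^2)$. The result is
$$\mathbb P\{\lambda_{\min}(\bar Y)\le\lambda_-/2\}\le p\exp\{-L\lambda_-^2/(32\lambda_+^2)\}.$$
The discarded pairs have positive semidefinite Hessians, so $\nabla^2\mathcal L_{\mathcal I}\succeq\bar Y-M'(2r_0)^\alpha I_p$ on $U(2r_0)$. With (4), this proves the probability bound.

Write $\theta_y-\theta^\circ=xv$ with $\|v\|=1$ and $0<x\le R$; the case $x=0$ is trivial. Optimality gives $v^\top\{F_{\mathcal I}(\theta_y)-y\}\le0$. On $\mathcal E_{\mathcal I}$, convexity gives
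$$v^\top\{F_{\mathcal I}(\theta_y)-F_{\mathcal I}(\theta^\circ)\}\ge\lambda_-\min(x,r_0)/4\ge\lambda_-r_0x/(4R).$$
Subtracting these inequalities proves the second claim. □

*Proof of Lemma 2.* The vectors $x_i=(\Omega_i-H^{-1})y$ satisfy
$$x_i=(I_p-\eta H)x_{i-1}-\eta(H_i-H)(x_{i-1}+H^{-1}y).$$
The last term has conditional mean zero. Hence $\|\mathbb Ex_L\|\le C\exp(-c\log^2s)\|y\|$, which gives the first bound. By (5), for small $\eta$,
$$\mathbb E\|x_i\|^2\le(1-\eta\lambda_-/4)\,\mathbb E\|x_{i-1}\|^2+C\eta^2\|y\|^2 .$$
Iterating gives the second bound. □

*Proof of Lemma 3.* Put $\Psi_0(x)=\Psi(x)-Hx$ and $\mu_l=\mathbb Ed^{(l)}$. Independence and multilinearity in (2) give
$$\mu_l=-(\mathbb E\Omega)\Psi_0(\mu_{l-1}).$$
Define $\mu_{q+1}$ by the same formula. The polynomial $\Psi_0$ has bounded coefficients, no linear term, and a constant term of norm at most $C\epsilon$. Hence $x\mapsto-(\mathbb E\Omega)\Psi_0(x)$ maps a ball of radius $C\epsilon$ around zero into itself and is $C\epsilon$-Lipschitz there. It follows that $\|\mu_l\|\le C\epsilon$ and $\|\mu_{q+1}-\mu_q\|\le C\epsilon^q$. Now
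$$H^{-1}\Psi(\mu_q)=\mu_q-\mu_{q+1}+(H^{-1}-\mathbb E\Omega)\Psi_0(\mu_q).$$
Lemma 2 and (4) therefore give $\|\Psi(\mu_q)\|\le C\delta_T$.

We prove the last claim at every level $l\ge1$ by induction. Let $w=p/s+\epsilon^2\le2s^{-\zeta/2}$. The copies $d_a$ of $d^{(l-1)}$ satisfy
$$[d_a-\mu_{l-1}]_\pi^2\le C\pi/s,\qquad \mathbb E\|d_a\|^2\le Cw .$$
This is trivial for $l=1$ and follows from the induction hypothesis otherwise. Let $Y$ be the vector in braces in (2). Then $Y-\mathbb EY=-H_*\xi_{\mathcal I}+Y_1+Y_2+Y_3$, where
$$\begin{aligned}
Y_1&=F_{\mathcal I}(\vartheta)-F(\vartheta)+H_*\xi_{\mathcal I},\\
Y_2&=\sum_{i=2}^m\tfrac1{i!}\{D^iF_{\mathcal I}(\vartheta)-D^iF(\vartheta)\}[d_1,\dots,d_i],\\
Y_3&=\sum_{i=2}^m\tfrac1{i!}\{D^iF(\vartheta)[d_1,\dots,d_i]-D^iF(\vartheta)[\mu_{l-1},\dots,\mu_{l-1}]\}.
\end{aligned}$$

The vector $Y_1$ is the sum of two centered U-statistics. One has kernel $f(\vartheta)-f(\theta^*)$. The other has the degenerate kernel $f(\theta^*;z,z')-g(z)-g(z')$. By (5) and (6),
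$$\mathbb E\|Y_1\|^2\le C(\epsilon^2/s+p/s^2)=Cw/s .$$
Conditioning on the $d_a$ in (6) gives $\mathbb E\|Y_2\|^2\le Cw^2/s$. In $Y_3$, replace the arguments one at a time. Each resulting term has the form $J(d_a-\mu_{l-1})$, where $J$ is independent of $d_a$ and $\mathbb E\|J\|^2\le Cw$. By (7), $[Y_3]_\pi^2\le Cw\pi/s$.

These bounds and $\|\mathbb EY\|\le C\epsilon$ imply $\mathbb E\|Y\|^2\le Cw$. By Lemma 2, $Y_4=(\Omega-H^{-1})Y$ then satisfies $\mathbb E\|Y_4\|^2\le C\eta w$. Finally,
$$d^{(l)}-\mu_l-\xi_{\mathcal I}=(H^{-1}H_*-I_p)\xi_{\mathcal I}-H^{-1}(Y_1+Y_2+Y_3)-(Y_4-\mathbb EY_4),$$
and $\|H^{-1}H_*-I_p\|\le C\epsilon^\alpha$. The squared $[\cdot]_\pi$-norm of the right side is at most
$$C(\epsilon^{2\alpha}+w\log^2s)\,\pi/s\le C\pi s^{-1-c}.\qquad\square$$

*Proof of Lemma 4.* By strong convexity, $F$ is injective on $U(2r_0)$ and its inverse is $(2/\lambda_-)$-Lipschitz. If $\|y\|<\lambda_-r_0/2$, the minimizer of $\mathcal L_0(\theta)-y^\top\theta$ over $U(r_0)$ is interior, so $y\in F(U(r_0))$. For $\|x\|\le1$, we have $\|\Psi(x)\|\le C(\epsilon+\|x\|)$. Thus $\Phi=F^{-1}\circ\Psi$ is defined for $\|x\|\le r$ when $r$ is a small enough constant. We also take $r$ small enough that $\vartheta+x\in U(r_0)$.

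Differentiate $DF^{-1}=(DF\circ F^{-1})^{-1}$ repeatedly. Each derivative of $\Phi$ of order at most $m$ is then a finite sum of compositions of $(DF)^{-1}$, derivatives of $F$ of order at most $m$, and derivatives of $\Psi$. The number of terms does not depend on $p$. Every factor is bounded and $(\beta-m)$-Hölder, which proves the smoothness claims. Also $\Phi(0)=\vartheta$ and $D\Phi(0)=H^{-1}H=I_p$.

The Lipschitz property of $F^{-1}$ gives $\|\Phi(x)-\theta^*\|\le C\|\Psi(x)\|$. It also gives
$$\|\Phi(x)-\vartheta-x\|\le C\|\Psi(x)-F(\vartheta+x)\|\le C\|x\|^\beta .$$
The vector $F_{\mathcal I}(\Phi(x))-\Psi_{\mathcal I}(x)$ is a U-statistic with mean zero. Its kernel is
$$\{f(\Phi(x))-f(\vartheta+x)\}+\Big\{f(\vartheta+x)-\sum_{i=0}^m\tfrac1{i!}D^if(\vartheta)[x,\dots,x]\Big\}.$$
By (5) and (A3), this kernel has second moment at most $C\|x\|^{2\beta}$. Apply (6), and Lemma 1 with $y=\Psi_{\mathcal I}(x)$ and $\theta^\circ=\Phi(x)$. □

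*Proof of Lemma 5.* Suppose that $b+1$ points lie within distance $x$ of $\theta^*$. Then $b+1$ points lie within $2x$ of the median. The two sets intersect, so $\|y-\theta^*\|\le3x$. Markov's inequality and a union bound now give
$$\mathbb P(\|y-\theta^*\|>3x)\le2^{2b+1}(\sigma/x)^{2b+2}.$$
Integrating this tail bound proves the claim. □

## 5 Proofs of Theorems Related to the Proposed Estimator

We first analyze a single update.

**Proposition 1.** *Let $\vartheta$ be deterministic with $\epsilon^2=\|\vartheta-\theta^*\|^2\le s^{-\zeta/2}$. Let $\mathcal J$ be the union of the $Km$ top blocks of an update from $\vartheta$. Then*
$$\mathbb E\|\vartheta^+-\theta^*-\xi_{\mathcal J}\|^2\le C(\epsilon^{2\beta}/s+\delta_T^2+s^{-c}\nu).\tag{8}$$
*Under (A5), uniformly over such $\vartheta$ and unit vectors $v$,*
$$v^\top(\vartheta^+-\theta^*-\xi_{\mathcal J})=O_{\mathbb P}\{\epsilon^\beta s^{-1/2}+\delta_T+\nu^{\beta/2}+s^{-c}(sK)^{-1/2}\}.\tag{9}$$

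*Proof of Proposition 1.* Before rounding, the $a$-th average in step (b) equals $\mu+y_a$, where $y_1,\dots,y_m$ are independent and centered. Let $\mathcal J_a$ be the union of its $K$ top blocks, and put $\omega_a=y_a-\xi_{\mathcal J_a}$. By Lemma 3,
$$[\omega_a]_\pi^2\le Cs^{-c}\frac\pi{sK},\qquad [y_a]_\pi^2\le C\frac\pi{sK}.\tag{10}$$
Condition (A4) gives $\mathbb E\|\xi_{\mathcal J_a}\|^4\le C\nu^2$, and we have $\nu\le s^{-\zeta}$. Hence $\Xi=\max_a\|y_a\|$ satisfies
$$\mathbb E\min(\Xi,1)^{2\beta}\le C\sum_a\big\{\mathbb E\|\omega_a\|^2+\mathbb E\|\xi_{\mathcal J_a}\|^{2\min(\beta,2)}\big\}\le Cs^{-c}\nu .\tag{11}$$

Let $\mathcal G$ be the event that $\Xi\le r/2$ and that no coordinate to be rounded exceeds $N^2$ in absolute value. Each unrounded vector has a bounded second moment. So, by (11),
$$\mathbb P(\mathcal G^c)\le C(s^{-c}\nu+KN^{-4})\le Cs^{-c}\nu .$$
On $\mathcal G$, each argument $x_S$ of $\widehat\Phi$ in (3) is within $1/N$ of $\mu+\bar y_S$, where $\bar y_S=|S|^{-1}\sum_{a\in S}y_a$. In particular, $\|x_S\|\le C\epsilon+\Xi+1/N\le r$.

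Let $Q(y)=\sum_{i=0}^mQ_i[y,\dots,y]$ be the Taylor polynomial of $y\mapsto\Phi(\mu+y)$ at zero. Apply the polarization identity to the homogeneous polynomial $(t,y)\mapsto t^mQ(y/t)$ at the points $(1,y_1),\dots,(1,y_m)$. This gives
$$\sum_Sc_SQ(\bar y_S)=\Phi(\mu)+\mathcal Q,\qquad \mathcal Q=\sum_{i=1}^m\binom mi^{-1}\sum_{a_1<\dots<a_i}Q_i[y_{a_1},\dots,y_{a_i}].$$
Applied to a constant, the same identity gives $\sum_Sc_S=1$.

By Lemmas 3 and 4, $\|Q_1-I_p\|\le C\epsilon^\alpha$. Each term of $\mathcal Q$ with $i\ge2$ has the form $Jy_{a_1}$, where $J$ is independent of $y_{a_1}$ and $\mathbb E\|J\|^2\le C\nu$. Thus (7) and (10) yield
$$[\mathcal Q-\xi_{\mathcal J}]_\pi^2\le Cs^{-c}\pi/(sK).\tag{12}$$
The same two lemmas give $\|\Phi(\mu)-\theta^*\|\le C\delta_T$. By Taylor's theorem, on $\mathcal G$,
$$\|\vartheta^+-\theta^*-\mathcal Q\|\le C(\delta_T+\Xi^\beta+N^{-1}+\Upsilon),\qquad \Upsilon=\max_S\|\widehat\Phi(x_S)-\Phi(x_S)\| .\tag{13}$$
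The block $\mathcal I$ of step (c) is independent of the data used in steps (a) and (b). Given those data, Lemma 4 shows that, on $\mathcal G$,
$$\mathbb E[\Upsilon^2\mathbf 1(\mathcal E_{\mathcal I})\mid\text{steps (a), (b)}]\le C(\epsilon+\Xi+N^{-1})^{2\beta}/s .\tag{14}$$

We have $\Xi=O_{\mathbb P}(\nu^{1/2})$, $N^{-2}\le s^{-1}(sK)^{-1}$ and $\mathbb P(\mathcal G\cap\mathcal E_{\mathcal I})\to1$. So (12)–(14) with $\pi=1$ prove (9).

With $\pi=p$, (11)–(14) bound the contribution of $\mathcal G\cap\mathcal E_{\mathcal I}$ to (8). On the complement, use $\|\vartheta^+-\theta^*\|\le R\sum_S|c_S|$ and $\|\xi_{\mathcal J}\|^2\le1+\|\xi_{\mathcal J}\|^4$. The contribution of the complement is then at most
$$C\{\mathbb P(\mathcal G^c)+\mathbb P(\mathcal E_{\mathcal I}^c)+\nu^2\}\le C(\delta_T^2+s^{-c}\nu).\qquad\square$$

*Proof of Theorems 1 and 2.* Let $x_t=\|\widehat\theta_t-\theta^*\|^2$. By Lemma 1 and (6), each initial block minimizer has MSE at most $C\delta_0^2$. Put $W_0=x_0/\delta_0^2$. For $1\le t<T$, put
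$$W_t=\frac{x_t\,\mathbf 1(x_{t-1}\le s^{-\zeta/2})}{x_{t-1}^\beta/s+\delta_T^2+\nu}.$$
Each round uses new data. So (8) and Lemma 5 apply conditionally on the past, and projection onto $\Theta$ does not increase the error. Therefore $W=\max(1,W_0,\dots,W_{T-1})$ satisfies $\mathbb EW^{q^2}\le C$.

As long as $x_0,\dots,x_{t-1}\le s^{-\zeta/2}$, induction gives
$$x_t\le CW^{(t+1)\beta^t}(\delta_t^2+\nu).$$
With the same constant, let $\overline W=CW^{T\beta^{T-1}}$. Since $T\beta^{T-1}\le q$, we have $\mathbb E\overline W^q\le C$. Let $\mathcal A=\{2\overline W\le s^{\zeta/2}\}$. Because $\delta_t^2+\nu\le2s^{-\zeta}$, the induction continues up to $t=T-1$ on $\mathcal A$, and gives
$$x_{T-1}\le\overline W(\delta_{T-1}^2+\nu)\le s^{-\zeta/2}.$$
Using $q\ge\beta$, Markov's inequality and (4), we obtain
$$\mathbb E[x_{T-1}^\beta\mathbf 1(\mathcal A)]/s\le C(\delta_T^2+\nu^\beta/s),\qquad \mathbb P(\mathcal A^c)\le Cs^{-\zeta q/2}\le C\delta_T^2 .$$

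Now condition on everything that precedes round $T$. On $\mathcal A$, apply Proposition 1. On $\mathcal A^c$, the conditional mean of $\|\widehat\theta_{N,T}-\theta^*-\xi_N\|^2$ is bounded. This gives
$$\mathbb E\|\widehat\theta_{N,T}-\theta^*-\xi_N\|^2\le C(\delta_T^2+s^{-c}\nu)$$
and, under (A5),
$$v^\top(\widehat\theta_{N,T}-\theta^*-\xi_N)=O_{\mathbb P}\{\delta_T+\nu^{\beta/2}+s^{-c}(sK)^{-1/2}\}.$$
Finally, $\delta_T\le(n/s)^C\Delta_T$, $\nu=(n/s)p/N$ and $n/s\le\log n$. Both theorems follow after decreasing $c$. □

*Proof of Corollaries 1 and 2.* We have $A\le Cp$ and $N'\ge cN$. Under (A5), we also have $[\xi_N]_1^2\le C/N$. This gives the two rate statements.

For the remaining statements, let $\varrho=K/K_T$ in Corollary 1, and let $\varrho=pK/K_T+p^\beta/N^{\beta-1}$ in Corollary 2. In both cases $\varrho\to0$. Take
$$s=\big\lceil n/\min\{\log n,\log(1/\varrho)\}\big\rceil .$$
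Then (1) holds eventually, $N'/N\to1$, and $(n/s)^C\varrho^{1/2}\to0$ for every $C$. Since $N\Delta_T^2=pK/K_T$, the remainder in Theorem 1 is $o(p/N)$, and that in Theorem 2 is $o_{\mathbb P}(N^{-1/2})$. Corollary 1 follows from Minkowski's inequality. Corollary 2 follows from Lyapunov's theorem for $v^\top\xi_N$, which applies by (A5). □

## 6 Proofs of Theorems Related to Arbitrary Protocols

We construct a problem in which $\theta^*$ is specified at $T+1$ successively finer scales. The value at each scale determines where, within an observation, the information on the next scale is stored.

By greedy packing and Hoeffding's inequality, there is a set $\mathcal U\subset\{\pm1\}^p$ with $|\mathcal U|\ge\exp(p/8)/2$ whose elements share their first coordinate and have pairwise Hamming distance at least $p/4$. Write $\bar y=y/\sqrt p$ for $y\in\{\pm1\}^p$, and $\bar y=ye_1$ for a single sign $y$. Distinct $w,w'\in\mathcal U$ satisfy $\|\bar w-\bar w'\|\ge1$.

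Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/64]$ and to $0$ on $[1/16,\infty)$. Let $\psi(x;y)=y^\top x\,\chi(\|x\|^2)$. For $\|y\|\le1$, its derivatives in $x$ up to order $m+2$ are bounded independently of $p$. For a constant $\kappa\in(0,1/8]$ chosen below, put
$$a=\frac1{16\sqrt{(T+1)n}},\qquad \tau_0=a\sqrt p,\qquad \tau_j=\kappa a\tau_{j-1}^\beta .$$
Then $\tau_0\le1/16$, $\tau_j\le\tau_{j-1}/32$ and $\tau_T\ge c\Delta_T$.

An observation $z$ has a component $z_0\in\{\pm1\}^p$ at level $0$. At each level $j=1,\dots,T$, it has components $z_{j,w}$ indexed by $w\in\mathcal U$. These lie in $\{\pm1\}^p$ for $j<T$ and are single signs for $j=T$. For $\mathbf w=(w_0,\dots,w_{j-1})\in\mathcal U^j$, let $\theta_{\mathbf w}=\sum_{i<j}\tau_i\bar w_i$. Let $\Theta$ be the unit ball, and set $\ell(\theta;z,z')=\{\phi(\theta;z)+\phi(\theta;z')\}/2$, where
$$\phi(\theta;z)=\frac{\|\theta\|^2}2-z_0^\top\theta-\kappa\sum_{j=1}^T\tau_{j-1}^{\beta+1}\sum_{\mathbf w\in\mathcal U^j}\psi\Big(\frac{\theta-\theta_{\mathbf w}}{\tau_{j-1}};\bar z_{j,w_{j-1}}\Big).\tag{15}$$

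If two elements of $\mathcal U^j$ first differ at index $i$, their centers are at least $29\tau_i/31>\tau_{j-1}/2$ apart. So the terms at level $j$ have disjoint supports. Their total contribution has $i$-th derivative bounded by $C\kappa\tau_{j-1}^{\beta+1-i}$ for $i\le m+2$. The cases $i=m+1$ and $i=m+2$ show that its derivative of order $m+1$ is $(\beta-m)$-Hölder with constant $C\kappa$. We can therefore choose $\kappa=\kappa(\beta,T)\le1/(8T)$ so that $I_p/2\preceq\nabla^2\phi\preceq3I_p/2$ and (A3) holds with $M\equiv1$.

The family of distributions is indexed by $u=(u_0,\dots,u_T)\in\mathcal U^T\times\{\pm1\}$. Call $z_0$ and the $z_{j,u_{j-1}}$ the *active* components. All signs are independent. The active component at level $j$ has mean $au_j$, and all other components have mean zero.

The point
$$\theta^*=\sum_{j=0}^T\tau_j\bar u_j\tag{16}$$
is within $\tau_{j-1}/31$ of $\theta_{(u_0,\dots,u_{j-1})}$ for each $j\ge1$. Near this point,
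$$\nabla\phi(\theta;z)=\theta-z_0-\kappa\sum_{j=1}^T\tau_{j-1}^\beta\,\bar z_{j,u_{j-1}} .$$
This has mean zero at (16), so (16) is the minimizer and $H_*=I_p$. Also $g=\nabla\phi(\theta^*;\cdot)/2$. Each projection $v^\top g$ is thus a combination of independent centered signs whose coefficient vector has norm at most one. It follows that (A1)–(A5) hold with absolute constants, and that $V_0\succeq(1-a^2)I_p/4$.

Let $X_k$ be the sample on machine $k$. For $0\le l\le T+1$, let $P_u^l$ be its law when the means at levels $j\ge l$ are replaced by zero. Thus $P_u^{T+1}$ is the true law, and $P_u^l$ depends only on $u_0,\dots,u_{l-1}$. For $l'\le l$, the density of $P_u^l$ with respect to $P_u^{l'}$ has second moment at most
$$(1+a^2)^{np(T+1)}\le\exp(p/256)=:\Gamma^2 .$$
Let $\Pi_t$ denote all messages of the first $t$ rounds, and let $\mathbb E_u$ denote the uniform average over $u$.

**Lemma 6.** *Fix the random seed and let $X_1\sim P_u^{T+1}$. Compare the law of $(X_1,\Pi_T)$ when $X_2,\dots,X_K$ follow $P_u^{T+1}$ with its law when they follow $P_u^T$. If $p\ge C\log(2KB)$, the total variation distance between these laws has $\mathbb E_u$-average at most $1/10$.*

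*Proof of Lemma 6.* First fix the value of $X_1$. Consider product laws under which $X_i\sim P_u^{l_i}$ with $l_i\ge t$ for all $i\ge2$. Replace one index $l_k$ by $t$. Measure the resulting change in the law of $(\Pi_t,X_{-k})$ in total variation, where $X_{-k}$ collects the other samples. Let $\varepsilon_t$ be the largest $\mathbb E_u$-average of this change, over all $k$ and all such indices. Clearly $\varepsilon_0=0$. We claim that, for $1\le t\le T$,
$$\varepsilon_t\le2K\varepsilon_{t-1}+\Gamma\,(KTB/|\mathcal U|)^{1/2}.\tag{17}$$

Let $W$ consist of $\Pi_{t-1}$ and the round-$t$ message of machine $k$. Then $\Pi_t$ is a function of $(W,X_{-k})$. Every message depends only on its sender's data and on earlier messages. So each event $\{W=w\}$ is a product set in $(X_k,X_{-k})$. The conditional law of $X_{-k}$ given $W$ is therefore unaffected by $l_k$. It suffices to bound the change in the law of $W$.

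For every $i\ne k$, $W$ is a function of $(\Pi_{t-1},X_{-i})$. Under each of the two laws being compared, lower the indices $l_i$, $i\ne k$, to $t-1$, one at a time. This costs at most $2K\varepsilon_{t-1}$ on average.

Now fix $u_0,\dots,u_{t-2}$. Let $\mathbb Q$ be the law under which machine $k$ also follows $P_u^{t-1}$. It does not depend on $u_{t-1},\dots,u_T$. Let $Y$ be the data of machine $k$ on the active component at level $t-1$. Let $V$ be its data on the active components at levels $t,\dots,T$.

The two laws that remain to be compared have densities $\Lambda_1(Y)\Lambda_2(V)$ and $\Lambda_1(Y)$ with respect to $\mathbb Q$. Under $\mathbb Q$, the variables $Y$ and $V$ are independent and $\Lambda_2$ has mean one. The two laws of $W$ are thus
$$\mathbb E_{\mathbb Q}[\Lambda_1\Lambda_2\,\mathbb Q(W\in\cdot\mid Y,V)]\qquad\text{and}\qquad \mathbb E_{\mathbb Q}[\Lambda_1\Lambda_2\,\mathbb Q(W\in\cdot\mid Y)] .$$
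By the Cauchy–Schwarz and Pinsker inequalities, their distance is at most $\Gamma\,\mathrm I(V;W\mid Y)^{1/2}$, where $\mathrm I$ is mutual information under $\mathbb Q$.

Identify $\mathcal U$ with a cyclic group, and shift $u_{t-1},\dots,u_{T-1}$ by a common element. This changes neither $\mathbb Q$ nor $Y$. The $|\mathcal U|$ shifts select disjoint collections $V$, which are independent of each other and of $Y$. Their informations $\mathrm I(V;W\mid Y)$ therefore sum to at most the entropy of $W$, which is at most $KTB$. Averaging over $u$ and applying Jensen's inequality proves (17).

Let $\mathrm{tv}(u,x)$ be the distance between the two laws of $\Pi_T$ in the lemma, given $X_1=x$. Change the machines one at a time and iterate (17). For every $x$, this gives
$$\mathbb E_u\mathrm{tv}(u,x)\le K\varepsilon_T\le(2K)^{T+1}\Gamma\,(KTB/|\mathcal U|)^{1/2}.$$
The law $P^0=P_u^0$ does not depend on $u$, and $\mathrm{tv}\le1$. A change of measure and the Cauchy–Schwarz inequality now give
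$$\big\{\mathbb E_u\mathbb E_{P_u^{T+1}}\mathrm{tv}(u,X_1)\big\}^2\le\Gamma^2\,\mathbb E_{P^0}\mathbb E_u\mathrm{tv}(u,X_1)\le(2K)^{T+1}(2KTB)^{1/2}\exp\Big(\frac{3p}{512}-\frac p{16}\Big).$$
This is at most $1/100$ when $p\ge C\log(2KB)$. □

*Proof of Theorem 3.* It suffices to treat each term separately and then use the family belonging to the largest term. We bound error probabilities averaged over the family, so the random seed may be fixed.

*The term $\Delta_T$.* Use the family above, and reveal $u_0,\dots,u_{T-1}$ after the protocol has ended. Suppose first that machines $2,\dots,K$ follow $P_u^T$. Then $u_T$ affects only $n$ signs on machine 1. The two possible laws of these signs are at total variation distance at most $\{(1+a^2)^n-1\}^{1/2}<1/10$. So any guess of $u_T$ is wrong with probability at least $0.45$.

By Lemma 6, the guess is wrong with probability at least $0.35$ under the true laws. By (16), an estimate with $|e_1^\top(\widehat\theta-\theta^*)|<\tau_T$ determines $u_T$. Since $\tau_T\ge c\Delta_T$, this proves the term $\Delta_T$ in both bounds.

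*The terms $(p/N)^{\beta/2}$ and $p/N$.* Here the estimator may see all the data. Put $a'=1/(16\sqrt N)$ and $\tau=a'\sqrt p$. Let $z\in\{\pm1\}^p$ have independent coordinates and mean $a'u$, where $u\in\mathcal U$. For signs $(\sigma_w)_{w\in\mathcal U}$ to be fixed, replace (15) by
$$\phi(\theta;z)=\frac{\|\theta\|^2}2-z^\top\theta-\kappa\tau^{\beta+1}\sum_{w\in\mathcal U}\psi\Big(\frac{\theta-\tau\bar w}\tau;\sigma_we_1\Big).$$
The conditions hold as before, and $\theta^*=\tau\bar u+\kappa\tau^\beta\sigma_ue_1$.

Let $\Lambda_u$ be the density of the whole sample with respect to uniform signs. Its second moment under uniform signs is at most $\Gamma^2$. If the $\sigma_w$ are independent and uniform, the expected squared $L^2$-norm of $|\mathcal U|^{-1}\sum_u\sigma_u\Lambda_u$ is at most $\Gamma^2/|\mathcal U|$. Fix signs for which this bound holds. Then every guess $\widehat\sigma\in\{\pm1\}$ satisfies
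$$\mathbb E_u\mathbb E[\widehat\sigma\sigma_u]\le\Gamma|\mathcal U|^{-1/2}\le1/3 ,$$
so it is wrong with probability at least $1/3$.

The elements of $\mathcal U$ share their first coordinate. Hence an estimate with $|e_1^\top(\widehat\theta-\theta^*)|<\kappa\tau^\beta$ determines $\sigma_u$. An estimate with $\|\widehat\theta-\theta^*\|<\tau/4$ determines $u$, and thus $\sigma_u$. This proves both terms.

*The term $N^{-1/2}$.* Take $\phi(\theta;z)=\|\theta\|^2/2-z^\top\theta$, where $z$ has independent signs and mean $\theta^*=\pm a'e_1$. The two laws of the whole sample are at total variation distance at most $\{(1+a'^2)^N-1\}^{1/2}<1/10$. So $|e_1^\top(\widehat\theta-\theta^*)|\ge a'$ with probability at least $0.45$ under one of them. □
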